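# $\mathcal X$-Armed Bandits: The Price of Optimizing a Risk Instead of the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much harder it can be to optimize a functional of the reward distribution than to optimize its mean. The *price* of a functional is the budget needed to solve, for that functional, every bandit problem that can be solved for the mean with $T$ observations. Under mild conditions and up to logarithmic factors, the price equals $T$ times the expected number of observations needed to produce one bounded estimate with bias $T^{-1/2}$. A single black-box reduction is therefore worst-case optimal among all algorithms.

We then compute the price of the standard risks. For the CVaR of bounded rewards it is $T^{3/2}$, and it drops to $T$ when the density is bounded below. For a quantile with an $s$-Hölder density bounded above and below, it is $T^{1+\max(1-s,1/2)/(2+2s)}$, which is superlinear for every $s$. We also obtain the exponent of every continuous distortion risk measure.

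## 1. Introduction

Let $(P_x)_{x\in\mathcal X}$ be unknown distributions, let $\psi$ be a known functional, and set $g(x)=\psi(P_x)$. A learner who knows that $g$ belongs to a class $\mathcal G$ chooses points sequentially and sees one draw from $P_x$ at each chosen point. It then returns a point $\hat x$ and suffers the simple regret $\sup g-g(\hat x)$.

When $\psi$ is the expectation, there are algorithms for many particular classes, such as HOO (Bubeck et al., 2011) and POO (Grill et al., 2015). There are also results for arbitrary classes (Hanneke and Wang, 2024; Chen et al., 2024; Brukhim et al., 2025).

Risk measures have been treated one setting at a time: finitely many arms (Galichet et al., 2013; Szörényi et al., 2015), convex losses (Cardoso and Xu, 2019), linear models (Saux and Maillard, 2023), and kernel or nonparametric models (Takemori, 2022; Dey et al., 2026). Torossian et al. (2019) give an analysis for a generic functional. If $\psi$ can be estimated to accuracy $\epsilon$ from about $\epsilon^{-\alpha}$ observations, their algorithm StoROO has regret of order $(\log T/T)^{1/(d+\alpha)}$ on locally smooth objectives of near-optimality dimension $d$. Quantiles and CVaR have $\alpha=2$, so they enjoy the rate of the mean.

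This suggests a general principle: a risk that is as easy to estimate as the mean is as easy to optimize, whatever the class $\mathcal G$. In this paper we show that the principle is false and identify the quantity that replaces $\alpha$. Let $\Pi_\psi(T)$ be the price. Let $C_\psi(\epsilon)$ be the expected number of observations needed to output one *bounded* variable whose mean is within $\epsilon$ of $\psi(P)$. Our main result, Theorem 8, states that

$$\Pi_\psi(T)\approx T\,C_\psi(T^{-1/2}),$$

with logarithmic factors in front and in the argument. It yields the following prices, all sharp up to logarithmic factors. Every line has $\alpha=2$.

| Risk | Distributions on $[0,1]$ | Price |
|---|---|---|
| Quantile | density bounded above and below | $T^{3/2}$ |
| Quantile | same, $s$-Hölder, $s\le 1/2$ | $T^{(3+s)/(2+2s)}$ |
| Quantile | same, $s$-Hölder, $s\ge 1/2$ | $T^{(5+4s)/(4+4s)}$ |
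| CVaR | all | $T^{3/2}$ |
| CVaR | density bounded below | $T$ |
| $C^2$ distortion | all | $T$ |

Quantiles are elicitable, that is, they minimize an expected loss, and the CVaR is not (Gneiting, 2011). Elicitability is what Saux and Maillard (2023) use to pool observations across arms. Yet for regular densities the CVaR is free and the quantile is not. The price is a worst case over classes: our upper bounds hold for every class, while our lower bounds use classes built for the purpose.

Several ingredients come from earlier work. The cost $C_\psi$ is that of an approximate Bernoulli factory (Keane and O'Brien, 1994). The link between factories and smoothness is due to Nacu and Peres (2005) and Holtz et al. (2011); see also Koskela et al. (2025) and Taylor (2026). Our factories use randomized multilevel sums (Rhee and Glynn, 2015; Blanchet and Glynn, 2015).

The closest precedent for the lower bound is in query complexity. Gavinsky et al. (2019) and Ben-David and Blais (2020) refute composition conjectures with problems that ask for a string slightly correlated with a hidden one. We combine their idea with a separation argument in the manner of Blackwell (1953), so that it applies to an arbitrary functional and matches the upper bound. For comparisons of single experiments under sequential sampling, see Li and Liu (2026).

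Section 2 gives the definitions and Section 3 the generic analysis. Sections 4 and 5 apply it to quantiles and to the CVaR. The proofs are in the appendix.

## 2. Problem setup

### 2.1 The price of a functional

Fix a family $\mathcal P$ of distributions on $\mathbb R$ and a functional $\psi:\mathcal P\to[0,1]$ that takes at least three values. A *problem* consists of a measurable space $\mathcal X$, a class $\mathcal G$ of measurable functions $\mathcal X\to[0,1]$, and a tolerance $r\ge0$. An algorithm succeeds if its simple regret is at most $r$. A problem has two kinds of instances.

- In a *mean instance*, each $P_x$ is supported in $[-2,2]$ and has mean $g(x)$, with $g\in\mathcal G$.
- In a *risk instance*, each $P_x$ belongs to $\mathcal P$ and $\psi(P_x)=g(x)$, with $g\in\mathcal G$.

As in Torossian et al. (2019), the structural assumption concerns $g$ only.

**Definition 1.** The *price* $\Pi_\psi(T)$ is the least positive integer $B$, or $+\infty$, with the following property. If a problem can be solved on all its mean instances with $T$ observations and probability $9/10$, then it can be solved on all its risk instances with $B$ observations and probability $2/3$.

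The risk algorithm in this definition may be designed for the particular problem and may use unlimited computation.

### 2.2 Coins and regularity assumptions

**Definition 2.** A *coin* is a randomized procedure that reads independent observations from an unknown $P$, stops after $N\ge0$ of them, and outputs $Z\in[-2,2]$. It is an *$(\epsilon,C)$-coin for $\mathcal F\subset\mathcal P$* if

$$|\mathbb E_PZ-\psi(P)|\le\epsilon\quad\text{and}\quad \mathbb E_PN\le C\qquad\text{for all }P\in\mathcal F .$$

Let $C_\psi(\epsilon;\mathcal F)$ be the infimum of such $C$. The *coin cost* is $C_\psi(\epsilon)=C_\psi(\epsilon;\mathcal P)$.

Replacing $Z$ by $\pm2$ with probabilities $1/2\pm Z/4$ preserves its mean. We call this *rounding*.

Our lower bounds use finitely many distributions, none of which maximizes $\psi$. We therefore set

$$\mathcal P^\circ=\{P\in\mathcal P:\psi(P)<\sup\psi\},\qquad C^\circ_\psi(\epsilon)=\sup_{\mathcal F\subset\mathcal P^\circ\text{ finite}}C_\psi(\epsilon;\mathcal F).$$

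The two costs are equivalent under the following conditions.

**Assumption 1:** Either $\mathcal P$ is dominated by a $\sigma$-finite measure, or $\mathcal P$ consists of all distributions on $[0,1]$ and $\psi$ is uniformly continuous for the Wasserstein distance $\mathcal W_\infty$.

**Assumption 2:** Every $P\in\mathcal P$ is a total variation limit of distributions $P_k\in\mathcal P^\circ$ with $\psi(P_k)\to\psi(P)$.

Monotone translation-equivariant risks are 1-Lipschitz for $\mathcal W_\infty$. Assumption 2 concerns only the maximizers of $\psi$.

**Proposition 3.** *Under Assumptions 1 and 2, $C_\psi(2\epsilon)\le C_\psi^\circ(\epsilon)\le C_\psi(\epsilon)$.*

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ or $\log(1/\epsilon)$. Constants may depend on $(\mathcal P,\psi)$, but never on the problem.

## 3. Coin-based Risk Optimization

### 3.1 The CoRO algorithm

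CoRO runs an algorithm designed for the mean and answers each of its queries with a coin.

> **Algorithm 1: CoRO**
>
> **Input:** a mean algorithm $\mathsf A$ with budget $T$; a coin.
>
> **While** $\mathsf A$ requests an observation at some point $x$: run the coin on fresh observations from $P_x$, round its output, and pass the result to $\mathsf A$.
>
> **Return** the point returned by $\mathsf A$.

**Proposition 4.** *Run CoRO with an $(\epsilon,C)$-coin for $\mathcal P$ on a risk instance with objective $g$. It uses at most $TC$ observations in expectation. The law of the queries and output of $\mathsf A$ is within total variation distance $\epsilon\sqrt{T/6}$ of their law on the mean instance with objective $g$ and rewards $\pm2$.*

Cumulative regret transfers as well. Force the coin to read at least one observation, so that a simulated round at $x$ pulls $x$ at least once and at most $C+1$ times on average. If $\mathsf A$ has expected cumulative regret at most $R_T$, then CoRO has at most $(C+1)(R_T+\epsilon T^{3/2})$ over its first $T$ observations.

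### 3.2 Optimality of the algorithm

CoRO never reuses an observation and never compares the raw observations of two arms. We show in three steps that it is nevertheless optimal in the worst case. If no cheap coin exists, one linear test detects the bias of all cheap coins (Proposition 5). On many independent arms, this test defeats every adaptive allocation of the budget (Proposition 6). Finally, passing the test can be made necessary for optimization (Proposition 7).

**Proposition 5.** *Let $\epsilon,C>0$, and let $\mathcal F$ be a finite family that has no $(\epsilon,C)$-coin. There exist $\Delta\ge\epsilon$ and a law $\pi$ of a pair $(P,\sigma)\in\mathcal F\times\{-1,0,1\}$ such that every coin with bounded $N$, run on observations from $P$, satisfies*

$$\mathbb E_\pi\Big[\sigma\big(Z-\psi(P)\big)-\frac\Delta C\,N\Big]\le-\frac\Delta2. \tag{1}$$

Given $u\in[0,1]^K$ and $\sigma\in\{-1,0,1\}^K$, call a word $z\in\{-2,2\}^K$ *good* if

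$$\sum_{i=1}^K\sigma_i(z_i-u_i)\ge-6\sqrt K .$$

When $u_i$ is the mean of arm $i$, one rounded observation per arm gives a good word with high probability, without any knowledge of $\sigma$. When $u_i$ is a risk, this task is expensive.

**Proposition 6.** *In the setting of Proposition 5, draw $(P_i,\sigma_i)_{i\le K}$ independently from $\pi$, set $u_i=\psi(P_i)$, and suppose $K\epsilon^2\ge48^2$. A strategy that adaptively takes at most $KC/16$ observations in total from $P_1,\dots,P_K$ outputs a good word with probability at most $\exp(-K\epsilon^2/512)$.*

Giving each word its own arm would require $2^K$ arms. We use instead a maze of polynomial size in which good words lead to optimal arms.

**Proposition 7.** *Let $K,B\ge1$ be integers and $\epsilon>0$, with*

$$K\epsilon^2\ge800\log(20B)\qquad\text{and}\qquad 16B<K\,C_\psi^\circ(\epsilon).$$

*There is a problem with $(2KB)^{O(1)}$ arms whose mean instances can be solved with probability $9/10$ from $O(K\log^2(2KB))$ observations. No algorithm solves all its risk instances with probability $2/3$ from $B$ observations.*

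Propositions 3, 4 and 7 together give the main result.

**Theorem 8.** *For every $p\ge1$ there is a constant $A$ such that, for all $T\ge A$,*

$$\min\bigg\{T^p,\ \frac{T}{A\log^2T}\;C^\circ_\psi\Big(\frac{A\log^{3/2}T}{\sqrt T}\Big)\bigg\}\ \le\ \Pi_\psi(T)\ \le\ 1+10\,T\,C_\psi\Big(\frac1{5\sqrt T}\Big).$$

*Under Assumptions 1 and 2, $C^\circ_\psi$ can be replaced by $C_\psi$. In that case, for every $\nu\ge0$,*

$$\Pi_\psi(T)=\tilde O(T^{1+\nu/2})\quad\Longleftrightarrow\quad C_\psi(\epsilon)=\tilde O(\epsilon^{-\nu}).$$

In particular, a risk is as easy as the mean on all problems, up to logarithmic factors, if and only if it has coins of polylogarithmic cost.

**Remark:** The hard problems fit the setting of StoROO in dimension $D=O(\log T)$. Assign the arms to the $2^D$ subcubes of side $1/2$ of $[0,1]^D$, and fill unused subcubes with a suboptimal arm. If $x^*$ is the center of an optimal subcube, then $g(x)\ge g(x^*)-4\|x-x^*\|_\infty$ for all $x$.

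### 3.3 Bounding the coin cost

Theorem 8 reduces the price to a question about one arm. We use one tool in each direction.

**Proposition 9.** *Suppose that for each small $\epsilon$ one of the following holds, with $n^*=2^L\le\epsilon^{-O(1)}$.*

*(i) For $0\le\ell\le L$ there is a statistic $W_\ell$ of $2^\ell$ observations with $|W_\ell|\le r_\ell\le1$, and $|\sum_\ell\mathbb E_PW_\ell-\psi(P)|\le\epsilon/2$ for all $P$. Then $C_\psi(\epsilon)=\tilde O(\max_\ell2^\ell r_\ell)$.*

*(ii) For $n=1,2,4,\dots,n^*$ there are estimators $\hat\psi_n\in[0,1]$ and numbers $\rho_n$ with the following properties. For every $P$ we have $|\mathbb E_P\hat\psi_{n^*}-\psi(P)|\le\epsilon/4$, and there is a function $\iota_P$, not depending on $n$, such that*

$$\mathbb P_P\Big(\big|\hat\psi_n-\tfrac1n\textstyle\sum_{i\le n}\iota_P(Y_i)\big|>\rho_n\Big)\le\epsilon^2 .$$

*Then $C_\psi(\epsilon)=\tilde O(1+\max_nn\rho_n)$.*

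Taking $\iota_P$ constant gives a bound in terms of the exponent $\alpha$ alone.

**Corollary 10.** *Let $\alpha\ge1$. Suppose that for all $n$ and $\eta$, some estimator based on $n$ observations has error $O((\log(2/\eta)/n)^{1/\alpha})$ with probability $1-\eta$, uniformly on $\mathcal P$. Then $C_\psi(\epsilon)=\tilde O(\epsilon^{1-\alpha})$ and $\Pi_\psi(T)=\tilde O(T^{(1+\alpha)/2})$.*

Lower bounds for estimation usually compare $\psi$ at two distributions. For coins we use second differences.

**Proposition 11.** *Let $P=(P_++P_-)/2$. Every coin that stops almost surely under these three distributions satisfies*

$$\big|\mathbb E_{P_+}Z+\mathbb E_{P_-}Z-2\,\mathbb E_PZ\big|\le8\,\chi^2(P_+\|P)\;\mathbb E_PN .$$

## 4. Optimizing quantiles

Fix $\tau\in(0,1)$ and let $\psi(P)$ be the $\tau$-quantile of $P$. Let $\mathcal Q_0$ be the family of distributions on $[0,1]$ with a density $1/2\le f\le2$. For $s>0$ put $j=\lceil s\rceil-1$. Let $\mathcal Q_s\subset\mathcal Q_0$ consist of the densities whose derivatives of orders $1,\dots,j$ are bounded by 1 and which satisfy $|f^{(j)}(y)-f^{(j)}(y')|\le|y-y'|^{s-j}$ on $[0,1]$. Throughout this section $\mathcal P=\mathcal Q_s$ and

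$$\theta=\max(1-s,\,1/2).$$

To build a coin, we smooth the empirical distribution function at scale $b\asymp\epsilon^{1/(1+s)}$ and linearize its quantile, as in Bahadur (1966). The remainder has two parts. The curvature of the distribution function contributes about $b^{-(1-s)^+}/n$. The fluctuation of the local density, multiplied by that of the quantile, contributes about $b^{-1/2}/n$.

**Proposition 12.** $C_\psi(\epsilon)=\tilde O(\epsilon^{-\theta/(1+s)})$.

Both contributions are unavoidable.

**Proposition 13.** *There is $c>0$ such that $C_\psi^\circ(\epsilon)\ge c\,\epsilon^{-\theta/(1+s)}$ for all small $\epsilon$.*

Inserting these bounds in Theorem 8, with $p=2$, gives the price.

**Theorem 14.** *For every $s\ge0$, the price of the $\tau$-quantile on $\mathcal Q_s$ is*

$$\Pi_\psi(T)=\tilde\Theta\Big(T^{\,1+\frac{\max(1-s,\,1/2)}{2(1+s)}}\Big).$$

The exponent is $3/2$ without smoothness, $7/6$ at the elbow $s=1/2$, and $9/8$ for Lipschitz densities.

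## 5. Optimizing CVaR and other distortion risks

Let $w:[0,1]\to[0,1]$ be continuous and nondecreasing, with $w(0)=0$ and $w(1)=1$. On the family of all distributions on $[0,1]$, define

$$\psi_w(P)=\int_0^1w\big(P(Y>y)\big)\,dy .$$

For $\tau\in(0,1)$ and $w(u)=(u-\tau)^+/(1-\tau)$, this is one minus the $\mathrm{CVaR}_\tau$ of the loss $1-Y$. The price is governed by the modulus of Ditzian and Totik (1987),

$$\omega(t)=\sup\Big\{|w(u+h)+w(u-h)-2w(u)|:\ 0\le h\le t\sqrt{u(1-u)},\ u\pm h\in[0,1]\Big\},$$

which is also known to control the bias of plug-in estimators (Jiao and Han, 2017).

**Theorem 15.** *Suppose $w$ is not the identity, and let $a=\liminf_{t\to0}\log\omega(t)/\log t$. Then $a\in[0,2]$ and*

$$\limsup_{T\to\infty}\frac{\log\Pi_{\psi_w}(T)}{\log T}=\frac12+\frac1a .$$

*If $\omega(t)\asymp t^a$, then $\Pi_{\psi_w}(T)=\tilde\Theta(T^{1/2+1/a})$. The same statements hold on the family of atomless distributions on $[0,1]$.*

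The distortion of the CVaR is Lipschitz and has a kink, so $\omega(t)\asymp t$ and the price is $\tilde\Theta(T^{3/2})$. A $C^2$ distortion has price $\tilde\Theta(T)$. The spectral risks $w(u)=((u-\tau)^+/(1-\tau))^a$, with $1\le a\le2$, all have $\alpha=2$ and realize every exponent in $[1,3/2]$.

The hard distributions for the CVaR have a gap in their support at the quantile. Excluding such gaps removes the price.

**Theorem 16.** *Fix $\tau\in(0,1)$ and $c_0\in(0,1)$. Let $\mathcal P$ consist of the distributions on $[0,1]$ whose distribution function $F$ is continuous and satisfies $|F(y)-\tau|\ge c_0|y-q|$ on $[0,1]$, where $q$ is the $\tau$-quantile. For $\psi=1-\mathrm{CVaR}_\tau$, we have $C_\psi(\epsilon)=\tilde O(1)$ and $\Pi_\psi(T)=\tilde\Theta(T)$. The same holds on each $\mathcal Q_s$.*

Here CoRO can afford $\epsilon=T^{-2}$. With the budget counted in expectation, the regret guarantees of any mean algorithm for bounded rewards then transfer up to logarithmic factors. Applied to POO and HOO, this gives adaptation to unknown smoothness and cumulative regret bounds for this CVaR model. These are the two extensions proposed by Torossian et al. (2019).

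## 6. Conclusion

The worst-case cost of replacing the mean by another functional is determined by the cost of one bounded, nearly unbiased estimate. This cost depends on second-order behavior of the functional, which the width of confidence intervals does not capture. Quantiles, CVaR and smooth spectral risks have the same estimation rate and different prices.

Two questions remain. We have not determined the exact logarithmic factors. We also do not know which structural properties of a given class $\mathcal G$ decide whether it pays the full price.

## Appendix A

The letter $c$ denotes positive constants that may change from line to line. We write $\hat F_n$ for the empirical distribution function and use the DKW inequality $\mathbb P(\|\hat F_n-F\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990).

### A.1 Details about the regularity assumptions

**Proof of Proposition 3.** The second inequality is immediate. For the first, fix $C>C^\circ_\psi(\epsilon)$ and call a family *feasible* if it has an $(\epsilon,C)$-coin. Every finite subset of $\mathcal P^\circ$ is feasible.

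**Step 1: a dominated family is feasible if its finite subsets are.** Let $\lambda$ be a dominating probability measure. A rounded coin is described by functions $p_n^\pm\ge0$ on $\mathbb R^n$, the conditional probabilities of stopping at time $n$ with output $\pm2$. They satisfy $\sum_{n\le m}(p_n^++p_n^-)\le1$ for all $m$. Conversely, such functions define a procedure, which may never stop.

By the Banach–Alaoglu and Tychonoff theorems, these descriptions form a compact set for the product of the weak-* topologies of $L^\infty(\lambda^{\otimes n})$. For $P\ll\lambda$, the quantities $\mathbb P_P(N>m)$ and $\mathbb E_P[Z\mathbf 1_{N\le m}]$ are continuous in the description. Since $\mathbb E_PN=\sum_{m\ge0}\mathbb P_P(N>m)$, the set $\{\mathbb E_PN\le C\}$ is closed. On this set

$$\big|\mathbb E_PZ-\mathbb E_P[Z\mathbf 1_{N\le m}]\big|\le2C/m, \tag{2}$$

so $\mathbb E_PZ$ is continuous there. The $(\epsilon,C)$-coins for $\{P\}$ thus form a closed set, and the finite intersection property proves the claim.

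**Step 2: finite subsets of $\mathcal P$ are feasible.** Approximate each element as in Assumption 2. The approximating distributions form a countable, hence dominated, subset of $\mathcal P^\circ$, which has an $(\epsilon,C)$-coin by Step 1. For this coin, $\mathbb P_P(N>m)$ and $\mathbb E_P[Z\mathbf 1_{N\le m}]$ are continuous in $P$ for total variation. Fatou's lemma and (2) carry the cost and bias bounds to the limits.

**Step 3: conclusion.** By Steps 1 and 2, every dominated subset of $\mathcal P$ is feasible. This settles the first case of Assumption 1. In the second case, move each observation to the nearest point of a finite grid, fine enough that $\psi$ changes by at most $\epsilon$. The distributions on the grid form a dominated family, so we obtain a $(2\epsilon,C)$-coin for $\mathcal P$. ∎

### A.2 Proofs related to the generic analysis of CoRO

**Proof of Proposition 4.** Each query costs at most $C$ in conditional expectation. A query at $x$ is answered $+2$ with a probability $\tilde p$ satisfying $|\tilde p-p|\le\epsilon/4$, where $p=1/2+g(x)/4\in[1/2,3/4]$. Therefore

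$$\mathrm{kl}(\tilde p,p)\le\frac{(\tilde p-p)^2}{p(1-p)}\le\frac{\epsilon^2}3 .$$

The chain rule and Pinsker's inequality give the result. ∎

**Proof of Proposition 5.** To a coin with bounded $N$, associate the vectors $b=(\mathbb E_PZ-\psi(P))_{P\in\mathcal F}$ and $n=(\mathbb E_PN)_{P\in\mathcal F}$. The pairs $(b,n)$ form a convex set, because coins can be mixed. This set is disjoint from $[-\epsilon,\epsilon]^{\mathcal F}\times(-\infty,C]^{\mathcal F}$. Separation in finite dimension gives $(\mu,\nu)\ne0$, with $\nu\ge0$, such that all these coins satisfy

$$-\langle\mu,b\rangle+\langle\nu,n\rangle\ge\epsilon\|\mu\|_1+C\|\nu\|_1 .$$

A coin with $N=0$ shows that $\mu\neq0$. Normalize so that $\|\mu\|_1=1$, and set $\Delta=\epsilon+C\|\nu\|_1$.

Define $\pi$ as follows. With probability $1/2$, draw $P$ from $|\mu|$ and set $\sigma=\operatorname{sign}\mu_P$. Otherwise draw $P$ from $\nu/\|\nu\|_1$ (arbitrarily if $\nu=0$) and set $\sigma=0$. Then

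$$\mathbb E_\pi\big[\sigma(Z-\psi(P))\big]=\tfrac12\langle\mu,b\rangle,\qquad \tfrac\Delta C\,\mathbb E_\pi N\ge\|\nu\|_1\mathbb E_\pi N\ge\tfrac12\langle\nu,n\rangle,$$

and (1) follows. ∎

**Proof of Proposition 6.** We use a product of one-arm value functions, as in direct product theorems (Drucker, 2012). Put $\kappa=\Delta/C$, $\lambda=\epsilon/64$ and $B=\lfloor KC/16\rfloor$. We may assume that the strategy takes exactly $B$ observations.

**Step 1: one arm.** For a sequence $h$ of at most $B$ observations, define

$$S(h)=\max_{z=\pm2}\mathbb E_\pi\big[e^{\lambda\sigma(z-\psi(P))}\mid h\big].$$

Set $V(h)=S(h)$ if $h$ has length $B$. Otherwise, with $Y$ the next observation, set

$$V(h)=\max\big\{S(h),\ e^{-2\lambda\kappa}\,\mathbb E_\pi[V(h,Y)\mid h]\big\}.$$

Consider the coin that stops as soon as $V=S$ and outputs a maximizing $z$. By backward induction, $V(\emptyset)=\mathbb E_\pi e^{\lambda X}$, where $X=\sigma(Z-\psi(P))-2\kappa N$.

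Truncate this coin at $n_0=\lfloor2/\kappa\rfloor$ by setting $N'=\min(N,n_0)$ and $Z'=Z\mathbf 1_{N\le n_0}$. If $N>n_0$, then $\kappa N>2\ge\sigma(Z-Z')$. In all cases, therefore,

$$X\le X':=\sigma(Z'-\psi(P))-\kappa N'\in[-5,3].$$

By (1), $\mathbb E_\pi X'\le-\Delta/2$. Hoeffding's lemma gives $V(\emptyset)\le\exp(-\lambda\Delta/2+8\lambda^2)$.

**Step 2: $K$ arms.** Let $h_t^i$ list the observations of arm $i$ among the first $t$ observations. Given the history and the strategy's random seed, the pairs $(P_i,\sigma_i)$ are independent, and the $i$-th has law $\pi(\cdot\mid h_t^i)$. Hence $e^{-2\lambda\kappa t}\prod_iV(h_t^i)$ is a supermartingale. The output $z$ satisfies

$$\mathbb E\,e^{\lambda\sum_i\sigma_i(z_i-u_i)}\le\mathbb E\prod_iV(h_B^i)\le e^{2\lambda\kappa B}V(\emptyset)^K\le e^{K(-3\lambda\Delta/8+8\lambda^2)} .$$

We have $6\sqrt K\le K\epsilon/8$ and $\Delta\ge\epsilon$. By Markov's inequality, $z$ is good with probability at most $e^{K(-\lambda\epsilon/4+8\lambda^2)}=e^{-K\epsilon^2/512}$. ∎

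**Proof of Proposition 7.** Fix once and for all $P^0,P^1\in\mathcal P^\circ$ with values $g_0<g_1$. Put $C=16B/K$. Since $C<C_\psi^\circ(\epsilon)$, some finite $\mathcal F\subset\mathcal P^\circ$ has no $(\epsilon,C)$-coin. Let $\pi$ be given by Proposition 5. Choose $P^\star\in\mathcal P$ whose value $g_\star$ exceeds $g_1$ and all values of $\psi$ on $\mathcal F$.

**Step 1: the problem.** Let $R=20B^2$. The maze has a root, of level 0 and score 0. Its other nodes are the integer triples $(i,v,k)$ with *level* $1\le i\le K$, *score* $|v|\le2i$ and *tag* $1\le k\le R$. Let $M$ be the number of nodes, so that $B+1\le M\le6K^2R$. Let $m=\lceil\log_2(20M^2)\rceil$.

A function in $\mathcal G$ is specified by the following data:

- vectors $u\in\psi(\mathcal F)^K$ and $\sigma\in\{-1,0,1\}^K$;
- for each node of level $i<K$ and score $v$, and each letter $z=\pm2$, an edge to a node of level $i+1$ and score $v+\sigma_{i+1}z$, with any tag;
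- distinct *names* in $\{0,1\}^m$ for the nodes, the root being named $0^m$.

There are three kinds of arms.

- *Probe* $i\le K$ has value $u_i$.
- *Pointer* $(\mathbf s,z,j)$ is indexed by $\mathbf s\in\{0,1\}^m$, $z=\pm2$ and $j\le m$. If $\mathbf s$ names a node of level less than $K$, the pointer has value $g_b$, where $b$ is the $j$-th bit of the name at the end of that node's $z$-edge. Otherwise it has value $g_0$.
- *Exit* $\mathbf s\in\{0,1\}^m$ has value $g_\star$ if $\mathbf s$ names a node of level $K$ and score at least $\langle\sigma,u\rangle-6\sqrt K$. Otherwise it has value $g_0$.

There are $K+2^m(2m+1)=(2KB)^{O(1)}$ arms. An exit of value $g_\star$ always exists, since there are nodes of score $2K$. We take $r=0$, so success means returning such an exit. The path that follows a word from the root leads to such an exit exactly when the word is good.

**Step 2: mean instances.** Observe each probe once and round the result, obtaining a word $z$ with independent letters and $\mathbb Ez=u$. By Hoeffding's inequality, it is good with probability at least $1-e^{-9/2}$.

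Follow $z$ from the root and return the exit reached. This requires reading $Km$ bits. Read each one by comparing the average of $\lceil32(g_1-g_0)^{-2}\log(20Km)\rceil$ observations with $(g_0+g_1)/2$. By Hoeffding's inequality, all bits are correct with probability at least $19/20$. The total failure probability is below $1/10$, and the budget is $O(K\log^2(2KB))$.

**Step 3: risk instances.** We hide the structure of the maze behind random names, a device used by Childs et al. (2003). Draw $(P_i,\sigma_i)$ independently from $\pi$ and give probe $i$ the law $P_i$. Draw the tag at the end of each edge, and the name of each non-root node, independently and uniformly. Pointers and exits have law $P^0$, $P^1$ or $P^\star$ according to their value. The event $E_0$ that two names coincide has probability at most $M^22^{-m}\le1/20$. Outside $E_0$ we have a valid instance.

Fix an algorithm with budget $B$, and regard its recommendation as a last, unanswered query. Consider the following *modified run*, in which initially only the root is *reached*.

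- Probes are answered truthfully.
- If a pointer $(\mathbf s,z,j)$ is queried and $\mathbf s$ names a reached node of level less than $K$, the $z$-edge of that node becomes *explored*. Its endpoint becomes reached, and the answer is drawn according to the endpoint's name. In case of equal names, use the node reached first.
- All other pointers, and all exits, are answered from $P^0$.

This run inspects only the tags of explored edges and the names of reached nodes. Given its past, the remaining tags and names are still independent and uniform.

Let $E_1$ be the event that some query uses the name of a node not reached at that time. Then $\mathbb P(E_1)\le(B+1)M2^{-m}\le1/20$. Let $E_2$ be the event that two distinct explored edges have the same tag. Then $\mathbb P(E_2)\le B^2/R=1/20$.

Until $E_2$ occurs, each newly explored edge leads to an unreached node, whose name is a fresh uniform string. The modified run can therefore be coupled, outside $E_2$, to agree with an *ideal run*. In the ideal run, the explored edges form a tree of words, and each new word receives a string from an independent uniform sequence.

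The ideal run depends on $(P_i,\sigma_i)_i$ only through at most $B=KC/16$ probe observations. It explores at most $B$ words of length $K$. Proposition 6 applies to the strategy that outputs the $j$-th of these words, or a fixed word if there is none. So the event $E_3$ that one of them is good has probability at most $Be^{-K\epsilon^2/512}\le1/20$.

Outside $E_0\cup E_1\cup E_2\cup E_3$, every answer of the modified run is drawn from the true law of the queried arm, and no exit of value $g_\star$ is queried or returned. Under the natural coupling, the true run then coincides with the modified run and fails. Thus $\mathbb P(E_0^c\cap\text{success})\le3/20$. An algorithm succeeding with probability $2/3$ on every instance would make this probability at least $\frac23\cdot\frac{19}{20}$. ∎

**Proof of Theorem 8.** For the upper bound, let $\epsilon=1/(5\sqrt T)$ and $B=\lfloor1+10TC_\psi(\epsilon)\rfloor$. There is an $(\epsilon,B/(10T))$-coin for $\mathcal P$. Run CoRO with it, and stop if more than $B$ observations are requested. By Proposition 4 and Markov's inequality, the success probability is at least $\frac9{10}-\frac1{5\sqrt6}-\frac1{10}>\frac23$.

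For the lower bound, let $K=\lfloor T/(A_1\log^2T)\rfloor$. If $A_1$ is large enough, the mean budget in Proposition 7 is at most $T$ whenever $B\le T^p$. Let $\epsilon=A\log^{3/2}T/\sqrt T$. If $A$ is large enough and $T\ge A$, then $K\epsilon^2\ge800\log(20T^p)$ and $K/16\ge T/(A\log^2T)$. If $\Pi_\psi(T)$ were smaller than the stated minimum, Proposition 7 with $B=\Pi_\psi(T)$ would contradict Definition 1.

Under the two assumptions, Proposition 3 replaces $C^\circ_\psi$ by $C_\psi$ after doubling $A$. In the final equivalence, the implication from right to left is the upper bound. For the converse, take $p>1+\nu/2$ and apply the lower bound at some $T=\tilde O(\epsilon^{-2})$ with $A\log^{3/2}T/\sqrt T\le\epsilon$. ∎

**Proof of Proposition 9.** (i) Draw independent $I_\ell\sim\mathrm{Bernoulli}(r_\ell)$, and compute $W_\ell$ only if $I_\ell=1$. The variable $U=\sum_{\ell:I_\ell=1}W_\ell/r_\ell$ satisfies $|U|\le L+1$. Its mean is $\sum_\ell\mathbb E_PW_\ell\in[-1/2,3/2]$, and its expected cost is $\sum_\ell2^\ell r_\ell$.

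Average $\lceil8(L+1)^2\log(4(L+1)/\epsilon)\rceil$ independent copies of $U$ and clip the result to $[-2,2]$. By Hoeffding's inequality, clipping occurs with probability at most $\epsilon/(2(L+1))$. It therefore adds at most $\epsilon/2$ to the bias.

(ii) Let $W_0=\hat\psi_1$ and $r_0=1$. For $2n=2^\ell$, let $\hat\psi_n'$ and $\hat\psi_n''$ be computed on the two halves of a sample of size $2n$. Let $W_\ell$ be $\hat\psi_{2n}-(\hat\psi_n'+\hat\psi_n'')/2$, clipped at $\pm r_\ell$, where $r_\ell=\min(1,\rho_{2n}+\rho_n)$.

The averages of $\iota_P$ cancel in this difference. Clipping therefore occurs with probability at most $3\epsilon^2$, and it changes the value by at most 1. The unclipped expectations telescope to $\mathbb E_P\hat\psi_{n^*}$. The total bias is at most $\epsilon/4+3L\epsilon^2\le\epsilon/2$ for small $\epsilon$, so (i) applies. ∎

**Proof of Corollary 10.** Clip the estimators to $[0,1]$. Apply Proposition 9(ii) with $\iota_P\equiv\psi(P)$, $\rho_n=c(\log(1/\epsilon)/n)^{1/\alpha}$ and $n^*\asymp\epsilon^{-\alpha}\log(1/\epsilon)$. Then use Theorem 8. ∎

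**Proof of Proposition 11.** Write $dP_\pm=(1\pm\xi)\,dP$, so that $|\xi|\le1$ and $\chi^2(P_+\|P)=\int\xi^2dP$. Let $Q$ be the equal mixture of the laws of the stopped run under $P_+$ and $P_-$. Its density with respect to the law of the run under $P$ is

$$\Lambda=\frac12\prod_{i\le N}(1+\xi(Y_i))+\frac12\prod_{i\le N}(1-\xi(Y_i))\ \ge\ \prod_{i\le N}\sqrt{1-\xi(Y_i)^2}\ \ge\ 1-\sum_{i\le N}\xi(Y_i)^2 .$$

By Wald's identity, the total variation distance between the two laws is $\mathbb E_P(1-\Lambda)^+\le\mathbb E_PN\int\xi^2dP$. Since $Z\in[-2,2]$, the difference $|\mathbb E_QZ-\mathbb E_PZ|$ is at most four times this distance. ∎

### A.3 Proofs related to quantiles

**Proof of Proposition 12.** For $s=0$, the empirical quantile has error at most $2\|\hat F_n-F\|_\infty$, and Corollary 10 applies with $\alpha=2$. Assume now that $s>0$ and that $\epsilon$ is small.

**Step 1: smoothing.** Fix a smooth kernel $k$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $b=c_1\epsilon^{1/(1+s)}$ with $c_1$ small, and set $k_b=k(\cdot/b)/b$ and $F_b=F*k_b$. Let $I=[\tau/4,\,1-(1-\tau)/4]$. Uniformly over $\mathcal Q_s$, we have on $I$

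$$|F_b-F|\le cb^{1+s},\qquad F_b'\ge1/4,\qquad|F_b''|\le cb^{-(1-s)^+}\le cb^{-\theta}.$$

The first bound is Taylor's formula. The second follows from $|f*k_b-f|\le cb^{\min(s,1)}$. The third follows from $F_b''(y)=b^{-1}\int k'(t)(f(y-bt)-f(y))\,dt$.

Since $f\le2$, we have $F\le\tau/2$ at the left end of $I$ and $F\ge(1+\tau)/2$ at the right end. So $F_b(q_b)=\tau$ for a unique $q_b\in I$, and $|q_b-\psi(P)|\le cb^{1+s}$.

**Step 2: the estimator.** Let $G=(\hat F_n-F)*k_b$, and let $\hat\psi_n$ be the smallest minimizer of $|\hat F_n*k_b-\tau|$ on $I$. Comparing with $q_b$ gives $|F_b(\hat\psi_n)-\tau|\le2\|G\|_\infty$, hence

$$|\hat\psi_n-q_b|\le8\|G\|_\infty\le c\|\hat F_n-F\|_\infty. \tag{3}$$

The bias of $\hat\psi_n$ is thus at most $c(b^{1+s}+n^{-1/2})$. This is at most $\epsilon/4$ for a suitable $n=n^*\asymp\epsilon^{-2}$.

Put $\Lambda=\log(1/\epsilon)$. For each $n\le n^*$, with probability at least $1-\epsilon^2$,

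$$\|G\|_\infty\le c\sqrt{\Lambda/n},\qquad\text{and, if }nb\ge1,\quad\sup_I|G'|\le c\Lambda/\sqrt{nb}. \tag{4}$$

The first bound is DKW. For the second, $G'(y)$ is an average of $n$ independent centered variables whose absolute values and variances are at most $c/b$. Apply Bernstein's inequality on a grid of mesh $b^2/n$, which has $\epsilon^{-O(1)}$ points. Then extend to $I$ using $|G''|\le cb^{-2}$.

**Step 3: the remainder.** The variable $q_b-G(q_b)/F_b'(q_b)$ has the form $\frac1n\sum_i\iota_P(Y_i)$, with $\iota_P$ independent of $n$. Let $R_n$ be $\hat\psi_n$ minus this variable, and assume (4).

If $nb<1$, then (3) gives $|R_n|\le12\|G\|_\infty\le c\Lambda b^{-1/2}/n$.

If $nb\ge1$, then $\|G\|_\infty\le c\sqrt{\Lambda b}$ is small. So $\hat F_n*k_b-\tau$ changes sign on $I$ and vanishes at $\hat\psi_n$. Expanding the identity $F_b(\hat\psi_n)+G(\hat\psi_n)=F_b(q_b)$ around $q_b$ gives

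$$F_b'(q_b)\,|R_n|\le\sup_I|F_b''|\,(\hat\psi_n-q_b)^2+\sup_I|G'|\,|\hat\psi_n-q_b| .$$

In both cases $|R_n|\le c\Lambda^2b^{-\theta}/n$. Proposition 9(ii) gives $C_\psi(\epsilon)=\tilde O(b^{-\theta})$. ∎

**Proof of Proposition 13.** Let $\zeta$ be smooth, compactly supported in $(0,1)$, and equal to 1 near $\tau$. Let $\phi$ be smooth and supported in $[-3,3]$; it is specified below. For small $h$ put $\delta=\eta h^s$, and for $(u,v)\in[-1,1]^2$ define

$$F_{u,v}(y)=y+u\,\delta h\,\phi\Big(\frac{y-\tau}h\Big)-v\,h\,\zeta(y),\qquad y\in[0,1].$$

The derivative of $F_{u,v}$ is $1+u\eta h^s\phi'((y-\tau)/h)-vh\zeta'(y)$. If $\eta\le1/8$ is a small enough constant, these are distribution functions of members of $\mathcal Q_s$ for all small $h$. The quantile is $q_{u,v}=\tau+hx$, where $x\in[-2,2]$ solves

$$x+u\delta\phi(x)=v.$$

These distributions lie in $\mathcal P^\circ$ for small $h$, because $F_{0,1}$ with a fixed small value $h_0$ of $h$ has quantile $\tau+h_0$.

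Choose $h$ so that $\epsilon=\delta h/8$; thus $h\asymp\epsilon^{1/(1+s)}$. Consider an $(\epsilon,C)$-coin for the finitely many distributions used below, and let $e(u,v)$ be its expected output under $F_{u,v}$. Proposition 11 and $f\ge1/2$ give

$$|e(u+u',v+v')+e(u-u',v-v')-2e(u,v)|\le cC\,(u'^2\delta^2h+v'^2h^2). \tag{5}$$

**Case $s\le1/2$.** Take $\phi(x)=x^2$ on $[-2,2]$ and $u=1$. The solutions $x_v$ satisfy $x_0=0$, $|x_{-1}|\ge1$ and $x_1+x_{-1}=-\delta(x_1^2+x_{-1}^2)$. Hence $|q_{1,1}+q_{1,-1}-2q_{1,0}|\ge\delta h$. By (5), $\delta h-4\epsilon\le cCh^2$, so $C\ge ch^{s-1}$.

**Case $s\ge1/2$.** Take $\phi(x)=x$ on $[-2,2]$, so that $q_{u,v}=\tau+hv/(1+u\delta)$. Then

$$\Big|\sum_{u,v=\pm1}uv\,q_{u,v}\Big|=\frac{4\delta h}{1-\delta^2}\ge4\delta h .$$

Let $J=\lceil\sqrt h/\delta\rceil$. Since $s\ge1/2$, we have $J\le2\sqrt h/\delta$. Cut $[-1,1]^2$ into $J$ strips of the form $[-1,1]\times[v-1/J,v+1/J]$. The alternating sum of $e$ over the corners of the square is the sum of its alternating sums over the corners of the strips.

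On each strip, the alternating sum is the difference of two second differences centered at $(0,v)$, with steps $(1,1/J)$ and $(1,-1/J)$. By (5),

$$4\delta h-4\epsilon\le cCJ\big(\delta^2h+h^2/J^2\big)\le cC\delta h^{3/2},$$

so $C\ge ch^{-1/2}$.

In both cases $C\ge ch^{-\theta}\ge c\,\epsilon^{-\theta/(1+s)}$. ∎

### A.4 Proofs related to CVaR and distortion risks

**Proof of Theorem 15.** Let $\varphi(u)=\sqrt{u(1-u)}$, and define

$$\Gamma(t)=\inf_v\big\{\|w-v\|_\infty+t^2\|\varphi^2v''\|_\infty\big\},$$

where $v$ ranges over continuous functions whose derivative is locally absolutely continuous in $(0,1)$. Theorem 2.1.1 of Ditzian and Totik (1987) states that $c^{-1}\omega(t)\le\Gamma(t)\le c\,\omega(t)$ for $0<t\le t_0$. The ratio $\Gamma(t)/t^2$ is nonincreasing, and $\omega>0$ because $w$ is not affine. So $\omega(t)\ge ct^2$ for small $t$, and $a\le2$.

**Step 1: upper bound.** Suppose $\omega(t)=O(t^{a'})$ with $0<a'\le2$. For $y$ between $u\in(0,1)$ and $x$, concavity of $\varphi^2$ gives $|x-y|/\varphi^2(y)\le|x-u|/\varphi^2(u)$. Taylor's formula then yields

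$$|v(x)-v(u)-v'(u)(x-u)|\le\|\varphi^2v''\|_\infty\frac{(x-u)^2}{\varphi^2(u)} .$$

Consequently, any $X\in[0,1]$ with mean $u$ and variance at most $u(1-u)/n$ satisfies

$$|\mathbb Ew(X)-w(u)|\le2\Gamma(n^{-1/2})\le cn^{-a'/2}. \tag{6}$$

Let $\hat\psi_n$ be $\psi_w$ evaluated at the empirical distribution, and let $W_0=\hat\psi_1$. As in Nacu and Peres (2005), we compare a sample with its subsamples. For $2n=2^\ell$, let $W_\ell$ be $\hat\psi_{2n}$ minus the average of $\hat\psi_n$ over all subsamples of size $n$.

Fix the sample and a level $y$, and let $u$ be the fraction of the sample above $y$. The corresponding fraction in a random subsample has mean $u$ and variance $u(1-u)/(2n-1)\le u(1-u)/n$. Integrating (6) over $y$ gives $|W_\ell|\le\min(1,c2^{-\ell a'/2})$.

The expectations of the $W_\ell$ telescope to $\mathbb E_P\hat\psi_{n^*}$. By (6) applied to binomial fractions, this is within $\epsilon/2$ of $\psi_w(P)$ for some $n^*\asymp\epsilon^{-2/a'}$. Proposition 9(i) gives $C_{\psi_w}(\epsilon)=\tilde O(\epsilon^{1-2/a'})$. Hence $\Pi_{\psi_w}(T)=\tilde O(T^{1/2+1/a'})$.

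**Step 2: lower bound.** The distribution $P_u=u\delta_{1/2}+(1-u)\delta_0$ has value $w(u)/2$, so it lies in $\mathcal P^\circ$. It is the midpoint of $P_{u+h}$ and $P_{u-h}$, and $\chi^2(P_{u+h}\|P_u)=h^2/\varphi^2(u)$. Proposition 11 gives

$$\omega(t)/2-4\epsilon\le8t^2\,C^\circ_{\psi_w}(\epsilon). \tag{7}$$

For atomless distributions, add an independent uniform variable on $[0,\eta]$ to each observation and let $\eta\to0$. This preserves $\chi^2$ and moves $\psi_w$ by at most $\eta$, so (7) still holds.

Suppose $\omega(t)\ge c_1t^{a'}$ for some small $t$. With $\epsilon=c_1t^{a'}/16$, inequality (7) gives $C^\circ_{\psi_w}(\epsilon)\ge c\,\epsilon^{1-2/a'}$. Apply Theorem 8 with $p>1+1/a'$, at any $T$ such that $A\log^{3/2}T/\sqrt T\in[\epsilon/2,\epsilon]$. It shows that $\Pi_{\psi_w}(T)$ is at least $T^{1/2+1/a'}$ up to a polylogarithmic factor.

**Step 3: conclusion.** Step 1 applies to every $a'\in(0,a)$. Step 2 applies, along a sequence $t\to0$, to every $a'>a$. This identifies the limit superior. If $\omega(t)\asymp t^a$, both steps apply with $a'=a$ for all large $T$. ∎

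**Proof of Theorem 16.** Let

$$H_n(z)=z+\frac1{n(1-\tau)}\sum_{i\le n}(Y_i-z)^+ .$$

This convex function is minimized at the empirical quantile $\hat q$. Set $\hat\psi_n=1-H_n(\hat q)\in[0,1]$. The variable $1-H_n(q)$ has the form $\frac1n\sum_i\iota_P(Y_i)$ and has mean $\psi(P)$.

Write $d_n=\|\hat F_n-F\|_\infty$. Since $F$ is continuous, $|F(\hat q)-\tau|\le d_n$, so $|\hat q-q|\le d_n/c_0$. Moreover $(\hat F_n(q)-\tau)/(1-\tau)$ is a subgradient of $H_n$ at $q$. Therefore

$$0\le H_n(q)-H_n(\hat q)\le\frac{d_n^2}{c_0(1-\tau)} .$$

By DKW, Proposition 9(ii) applies with $\rho_n=c\log(1/\epsilon)/n$ and $n^*\asymp1/\epsilon$. Thus $C_\psi(\epsilon)=\tilde O(1)$. The same coins work on $\mathcal Q_s$, which satisfies the hypothesis with $c_0=1/2$.

Conversely, in any of these families, take $P^0,P^1\in\mathcal P^\circ$ with values $g_0<g_1$. On the event $\{N=0\}$, a coin behaves identically under both distributions. Its two expected outputs therefore differ by at most $4\,\mathbb P(N\ge1)$, which gives $C^\circ_\psi(\epsilon)\ge(g_1-g_0-2\epsilon)/4$. Theorem 8 now yields $\Pi_\psi(T)=\tilde\Theta(T)$. ∎
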